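# Near-Optimal Schedules for Forking Anytime Algorithms: The Case of Known Profiles and Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A run of a randomized algorithm that can be suspended can usually also be forked: its state is copied, and the copies continue independently. We study how to schedule such runs on one processor so as to minimize the expected time to the first success. Only success is observable, copying and independent restarts are free, and at most $n$ runs are stored at once. Let $\ell$ be the best expected time with unlimited memory and full knowledge of the algorithm.

For every performance profile, we construct from the profile alone a schedule whose worst-case ratio to $\ell$ is the smallest possible, up to a factor $O(n^4)$. With unlimited memory the factor is an absolute constant. The ratio is governed by the size of the smallest trie of depth $n$ that stores the likely goal times.

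We also determine the worst-case orders of the expected time. A known profile gives $\Theta(\ell^{(3n-1)/(2n-1)})$ for fixed $n$, and $\Theta(\ell^{3/2}\sqrt{\log \ell})$ with unlimited memory. Full knowledge gives $\Theta(\ell^{1+1/n})$ for fixed $n$, and no knowledge gives $\Theta(\ell^2)$ with any amount of memory.

## 1. Introduction

Suppose that a randomized solver spends most of its time on preparation, and then makes a few choices that decide whether it succeeds. After a failure, should we start it again, or return to a copy saved just before those choices? Where should the copy be taken if we cannot see when the choices are made?

Suppose next that a language model writes proofs that are passed to a checker. Several attempts can share a prefix, but every stored prefix occupies memory. How much faster can a proof be found with three stored attempts than with two?

These examples share three features.

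- A goal predicate tells us when a run has succeeded, and one success is enough.
- The distribution of the goal time of a single run, its *performance profile*, can be measured. The prospects of an unfinished run are hidden.
- A stored state can be resumed more than once, but few states can be stored.

Scheduling from profiles is well developed when states are not copied. Luby, Sinclair, and Zuckerman (1993) proved that, with an unlimited supply of independent runs, restarting at a fixed cutoff is optimal. They also showed that ignorance of the profile costs a logarithmic factor. Scaman (2023) and Ashur and Har-Peled (2025) give further strategies for that model. Portfolios of algorithms were studied by Huberman, Lukose, and Hogg (1997), and ensembles of instances by Streeter, Golovin, and Smith (2007).

Our starting point is the work of Finkelstein, Markovitch, and Rivlin (2003). They derive optimal suspend-resume schedules for $n$ processes from their profiles, and observe that suspension and restart can be usefully combined. In their framework the profiles determine the cost of every schedule. This is no longer true once a suspended state may be resumed twice, and we ask how much of their methodology survives.

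Forking itself has a long history. Aldous and Vazirani (1994) copy the runs that are seen to survive, and Kahalé (2020) reuses parts of simulated trajectories to reduce variance. Azarmehr, Behnezhad, Ghafari, and Sudan (2026) formalize Markov chains with rewinding and study identification of the initial state. Our model with unlimited memory is a case of theirs, with a different objective. Azarmehr, Behnezhad, and Ghafari (2026) find the fastest way to reach a target when the states are fully observable.

The closest mathematical result is due to Pemantle and Peres (1994). They prove that a spherically symmetric tree is at least as likely to contain a successful path of a given length as any tree that is no wider at any depth. We need comparisons in which the goal may be reached at many depths, and in which the winning tree fits in limited memory. We prove two, with a constant loss, in the spirit of the second-moment methods of Evans (1992) and Lyons (1992).

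The aim of this paper is to determine the best guarantee that a given profile supports. Theorem 1 does so for every profile and every $n$, up to factors polynomial in $n$, and up to absolute constants for unlimited memory. The schedule is read off a smallest trie for the likely goal times. We also obtain the following tight orders for the worst-case expected time, over processes whose optimum is at most $\ell$ (Theorem 4).

| The schedule may depend on | $n$ stored runs, $n$ fixed | Unlimited memory |
|---|---|---|
| nothing | $\ell^2$ | $\ell^2$ |
| the profile | $\ell^{(3n-1)/(2n-1)}$ | $\ell^{3/2}\sqrt{\log\ell}$ |
| the whole process | $\ell^{(n+1)/n}$ | $\ell$ |

Table 1: Time, memory and knowledge.

Thus, given the profile, room for a second run lowers the exponent from $2$ to $5/3$, but no amount of memory takes it below $3/2$.

All the results assume one processor, discrete time, free copying, unlimited free restarts, and no observation other than success. In particular, $n$ limits the runs that coexist, not the total number of runs. The constants are large and have not been optimized.

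## 2. Motivation

Consider three processes. Each succeeds at step 1000 with probability $1/1000$, and otherwise never succeeds. Their profiles coincide, and the best restart strategy takes $10^6$ expected steps on each.

In the first process, the outcome is decided by a coin tossed at step 1000. We can run 999 steps, save the state, and repeat the last step from it. The expected time is $1999$.

In the second, the coin is tossed at step 1, and its result stays hidden until step 1000. Copies of a run share its fate, so forking is useless.

The third must win two coins, one of probability $1/30$ at step 971 and one of probability $3/100$ at step 1000. The schedule for the first process now fails forever with probability $29/30$. With room for three runs, we can instead make 970 steps, fork 30 runs of 29 steps, and finish each of them in 34 ways. This takes 2860 steps and succeeds with probability above $0.47$. Repeating it gives an expected time below $6100$.

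A schedule that knows only the profile must prepare for decisive choices at every distance from the goal time. If there are many likely goal times, it must prepare for each of them. However, many likely goal times also make restarts more productive. The results below balance these two effects.

## 3. A Framework for Scheduling with Forks

All intervals are intervals of integers. A *process* $\mathcal A$ is driven by independent, identically distributed *labels* $\omega_1,\omega_2,\ldots$, one per step. A random initial state is regarded as part of $\omega_1$. The *goal time* $\tau\in\{1,2,\ldots,\infty\}$ is a stopping time of the labels.

The *profile* is $f(t)=\Pr(\tau=t)$, and $F(t)=\Pr(\tau\le t)$. The total mass of $f$ is positive, but may be less than 1. We put

$$\rho=\min_{t\ge1}\frac{t}{F(t)}.$$

Up to a constant factor, this is the expected time of the best restart strategy.

A computation with forks is a finite rooted tree $T$ whose non-root vertices carry independent labels. We write $|v|$ for the depth of $v$, $|T|$ for the number of non-root vertices, and $w_s(T)$ for the number of vertices at depth $s$. A vertex $v$ *succeeds* if the labels on the path to it give $\tau\le|v|$. Let $P(T)$ be the probability that some vertex succeeds. Let $P_H(T)$ be the probability that some vertex with depth in a set $H$ succeeds.

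A *schedule with $n$ slots*, where $1\le n\le\infty$, keeps one vertex in each slot, initially the root. It may do the following:

1. Advance a slot, replacing its vertex by a new child of that vertex. This takes one unit of time.
2. Copy one slot to another, at no cost.
3. Reset a slot to the root, at no cost.

The schedule stops at the first success. It observes nothing before then, so it is a fixed sequence of operations. Our lower bounds are proved by averaging over processes, and therefore cover randomized schedules too.

Let $E(S,\mathcal A)$ be the expected time of schedule $S$. Let $\ell(\mathcal A)$ be its infimum over all schedules with $n=\infty$.

**Claim 1**

*(a) If $L\ge16\,\ell(\mathcal A)$ and $H=\{t\le L: f(t)\ge 1/L\}$, then some tree $T$ with $|T|\le L$ has $P_H(T)\ge1/4$.*

*(b) Suppose that, for a randomly chosen process, the average of $P(T)$ is at most $|T|/M$ for every tree built with $n$ slots. Then every $n$-slot schedule has average expected time at least $M/2$.*

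*(c) Let $|T_j|\le 2^j$. Consider the schedule that executes $T_j$ afresh $\lceil 2/p\rceil$ times, for $j=0,1,\ldots$ in turn. If $P(T_j)\ge p$ whenever $2^j\ge M\ge1$, its expected time is $O(M/p)$.*

**Proof:** (a) Take a schedule with expected time at most $L/8$. By Markov's inequality, its first $\lfloor L/4\rfloor$ steps form a tree with $P(T)\ge1/2$. The path to $v$ first reaches the goal at $v$ with probability $f(|v|)$. Hence the depths outside $H$ account for probability at most $1/4$.

(b) The average expected time is at least $\sum_{N\ge0}\max(0,1-N/M)\ge M/2$.

(c) Round lengths are $O(2^j/p)$, and each round with $2^j\ge M$ fails with probability below $1/4$. *Q.E.D.*

Our trees are described by *plans*. A plan is a finite forest of *types*. A type $I$ has a range $(\alpha_I,\beta_I]$ and a population $W_I$. A *run* of type $I$ is a path with one vertex at each depth of this range, attached to a vertex of depth $\alpha_I$. The runs are assembled as follows.

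- A root type has $\alpha_I=0$, and its $W_I$ runs are attached to the root of the tree.
- For a child $J$ of $I$, we require that $\alpha_I\le\alpha_J\le\beta_I$ and that $W_J/W_I$ is an integer. Each run of type $I$ has $W_J/W_I$ runs of type $J$ attached at its vertex of depth $\alpha_J$. If $\alpha_J=\alpha_I$, they share its point of attachment.

If every path in the forest has at most $n$ types, the tree can be built with $n$ slots: a run is suspended while the runs attached to it are executed one at a time.

## 4. Profile-Based Scheduling

In this section we state the main result, give the schedule, and prove the matching lower bound.

### 4.1 The Best Guarantee for a Given Profile

A *block* is an interval $Q=(a,a+h]$, where $h$ is a power of two and $a\ge2$ is a multiple of $h$. We write

$$\alpha(Q)=a-h,\qquad Q^-=(a-h,a].$$

The maximal blocks are $(2^j,2^{j+1}]$ for $j\ge1$. If $Q'\subsetneq Q$ are blocks, then $\alpha(Q')>\alpha(Q)$.

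Let $H$ be a finite set of integers greater than 2. A *trie* for $H$ is a forest of blocks whose roots are the maximal blocks meeting $H$. Every node $I$ with $|I|>1$ has a *fan-out* $b_I$, a power of two between 2 and $|I|$. It is cut into $b_I$ equal blocks, and those meeting $H$ are its children. The leaves are the singletons of $H$.

The *size* of the trie is $\sum_I b_I$. Its *depth* is the largest number of internal nodes on a root-to-leaf path. Let $\Gamma_n(H)$ be the least size of a trie of depth at most $n$, with $\Gamma_n(\emptyset)=0$.

These are the variable-stride tries used for address lookup by Srinivasan and Varghese (1999), and their dynamic program finds a smallest one. Let $\varphi_i(I)$ be the least size of a trie of depth at most $i$ rooted at $I$. It is 0 for singletons. For other blocks, $\varphi_0(I)=\infty$ and

$$\varphi_i(I)=\min_{r<|I|}\Big(\frac{|I|}{r}+\sum_{J}\varphi_{i-1}(J)\Big). \tag{1}$$

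Here $r$ is a power of two, and $J$ ranges over the sub-blocks of $I$ of length $r$ that meet $H$.

For a profile $f$ and a power of two $L$, define

$$H_L=\{t: 2<t\le L,\ f(t)\ge1/L\},\qquad g_n(L)=\min\{\rho,\ L\,(2+\Gamma_n(H_L))\}.$$

Put $\kappa=n$ for finite $n$, and $\kappa=2$ for $n=\infty$. Throughout, $C$ denotes an absolute constant.

**Theorem 1** *Fix a profile $f$ and $1\le n\le\infty$.*

*(a) There is an $n$-slot schedule $S$, depending only on $f$ and $n$, such that*
$$E(S,\mathcal A)\le C\,g_n(L)$$
*for every process $\mathcal A$ with profile $f$ and every power of two $L\ge16\,\ell(\mathcal A)$.*

*(b) Let $L$ be a power of two with $H_L\neq\emptyset$. For every $n$-slot schedule $S$ there is a process $\mathcal A$ with profile $f$ such that*
$$\ell(\mathcal A)\le6\kappa^2L\qquad\text{and}\qquad E(S,\mathcal A)\ge\frac{g_n(L)}{20\kappa^2}.$$

Define the *competitive ratio* of the profile by $\mathrm{CR}_n(f)=\inf_S\sup_{\mathcal A}E(S,\mathcal A)/\ell(\mathcal A)$. Here $S$ has $n$ slots and $\mathcal A$ has profile $f$.

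**Corollary 1** *Let $\gamma=\max_L\min\{\rho/L,\ 2+\Gamma_n(H_L)\}$, the maximum being over $L=1,2,4,\ldots$. Then*
$$\frac{\gamma}{120\kappa^4}\le \mathrm{CR}_n(f)\le C\gamma .$$

**Proof:** For the upper bound, apply part (a) with $16\ell\le L<32\ell$. For the lower bound, apply part (b) to a maximizing $L$. If its set $H_L$ is empty, then $\gamma\le2$, and $\mathrm{CR}_n(f)\ge1$ suffices. *Q.E.D.*

### 4.2 From a Trie to a Schedule: an Algorithm

Let $L$ be a power of two, and take a trie for $H\subseteq(2,L]$. Its internal nodes form a plan, in which node $I$ has

$$\text{range }(\alpha(I),\max I],\qquad\text{population }W_I=\frac{L\,b_I}{|I|}. \tag{2}$$

A run of type $I$ thus crosses $I^-$ and $I$. For each internal child $J$, it stops one block length before $J$ and forks $W_J/W_I=b_J$ runs of type $J$.

The resulting tree $R$ needs no more slots than the depth of the trie, and

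$$|R|=\sum_I 2|I|\,W_I=2L\sum_I b_I. \tag{3}$$

This one tree competes with all trees of size $L$, on all processes.

**Theorem 2 (The trie theorem)** *For every process and every tree $T$ with $|T|\le L$,*
$$P(R)\ge10^{-4}\,P_H(T).$$

The proof is given in Appendix A.2.

Let $R_L$ be the tree obtained from a smallest trie of depth at most $n$ for $H_L$. Let $t^*$ attain the minimum in the definition of $\rho$. The schedule is that of Claim 1(c), with $p=10^{-4}/4$ and the following trees.

1. If $2^j\ge2\rho$, then $T_j$ consists of $\lceil1/F(t^*)\rceil$ independent runs of $t^*$ steps.
2. Otherwise $T_j=R_L$, where $L$ is the largest power of two with $2L(2+\Gamma_n(H_L))\le2^j$. If there is no such $L$, the round is empty.

**Proof of Theorem 1(a):** In the first case $|T_j|\le2\rho\le 2^j$ and $P(T_j)\ge1-1/e$.

In the second case $|T_j|\le2^j$ by (3). Also $4L\le2^j<2\rho$, which implies $f(1),f(2)<1/L$. So $H_L$ is the set $H$ of Claim 1(a). If $L\ge16\ell$, that claim and Theorem 2 give $P(T_j)\ge p$.

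Now fix a power of two $L_0\ge16\ell$. Every round with $2^j\ge2g_n(L_0)$ either falls under the first case or uses some $L\ge L_0$. Claim 1(c) gives the result. *Q.E.D.*

### 4.3 Necessity of the Trie Size

The lower bound uses processes like the third one in Section 2. Let

$$\{t\}=I_0\subseteq I_1\subseteq\cdots\subseteq I_{m-1}$$

be blocks in $(0,L]$. Their *lottery* is the process that tosses $m$ independent coins, coin $i$ at step $\alpha(I_i)+1$. Coin $m-1$ is won with probability $|I_{m-1}|/L$. Each other coin $i$ is won with probability $|I_i|/|I_{i+1}|$. The goal time is $t$ if all coins are won, and $\infty$ otherwise. Note that coins $m-1,\ldots,i$ are all won with probability $|I_i|/L$.

For a tree $T$ and a block $Q$, put $\nu(Q)=\min_{s\in Q^-}w_s(T)$.

**Lemma 1** *A lottery with $m$ coins has the following properties.*

*(a) Its optimal time is at most $6m^2L$.*

*(b) Every tree satisfies $P(T)\le\nu(I_{m-1})\,|I_{m-1}|/L$.*

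*(c) If $T$ is built with $m$ slots and $I_m\supseteq I_{m-1}$ is a block, then*
$$P(T)\le\frac1L\sum_{i=1}^m\nu(I_i)\,|I_{i-1}|.$$

**Lemma 2** *Let $H\subseteq(2,L]$ be nonempty. There is a distribution over lotteries with $\kappa$ coins and with $t\in H$ such that, for every tree $T$ built with $n$ slots, the average of $P(T)$ is at most*
$$\frac{4\kappa^2\,|T|}{L\,\Gamma_n(H)}.$$

The proofs are given in Appendices A.3 and A.4.

**Proof of Theorem 1(b):** Draw a lottery from Lemma 2 with $H=H_L$. We hide it inside a process with profile $f$.

At step 1, independently of the coins, the process draws a time $\tau'$ with

$$\Pr(\tau'>s)=\begin{cases}1-F(s),& s<t,\\[2pt] \dfrac{1-F(s)}{1-1/L},& s\ge t.\end{cases}$$

This function is non-increasing because $f(t)\ge1/L$. The goal time is the minimum of $\tau'$ and the goal time of the lottery. The lottery is won with probability $1/L$, so the profile is exactly $f$. By Lemma 1(a), the optimal time is at most $6\kappa^2L$.

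Consider a child of the root whose subtree reaches depth $e$ and no further. This subtree has at least $e$ vertices. It succeeds through $\tau'$ with probability at most $F(e)\le e/\rho$. Therefore the average of $P(T)$ is at most

$$|T|\left(\frac1\rho+\frac{4\kappa^2}{L\,\Gamma_n(H_L)}\right)\le\frac{10\kappa^2\,|T|}{g_n(L)},$$

where we used $\Gamma_n(H_L)\ge2$. Claim 1(b) completes the proof. *Q.E.D.*

### 4.4 The Case of Several Algorithms

Suppose that finitely many independent processes with known profiles share the slots, and that a slot may be reset to the root of any of them. Theorem 1 and Corollary 1 remain true with two substitutions. We replace $\rho$ by its minimum over the profiles, and $\Gamma_n(H_L)$ by its sum over the profiles. Part (b) requires one of the sets $H_L$ to be nonempty.

For the upper bound, execute the trees $R_L$ of all the processes in turn. The proof of Claim 1(a) gives one tree per process, with total size at most $L$, whose values $P_H$ sum to at least $1/4$. By Theorem 2 and independence, the combined execution succeeds with probability at least $1-e^{-p}$.

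For the lower bound, draw the first block in Appendix A.4 from the blocks of all the processes together. The processes not chosen draw their goal times at step 1. Inequality (7) holds for the tree of each process, and the sizes of these trees add.

## 5. Scheduling a Known Process with Limited Memory

We now separate the cost of limited memory from that of limited knowledge. Any schedule can be moved into $n$ slots by a transformation that never looks at the process.

Let $B\ge2$ be an integer, and let $1\le |T|\le B^n$. For $k=1,\ldots,n$, the types of *level* $k$ are the maximal intervals of

$$\{s\ge1: w_s(T)\ge B^{k-1}\}.$$

Each has that interval as its range, and has population $B^k$. For $k>1$, its parent is the interval of level $k-1$ containing it. The tree $R$ of this plan can be built with $n$ slots. Summing a geometric series at each depth gives $|R|\le2B|T|$.

**Lemma 3** *For every process, $P(R)\ge10^{-4}P(T)$.*

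The proof is given in Appendix A.5.

**Theorem 3** *For every schedule $S$ and finite $n$, there is an $n$-slot schedule $S'$, depending only on $S$ and $n$, such that*
$$E(S',\mathcal A)\le C\,E(S,\mathcal A)^{1+1/n}\quad\text{for every process }\mathcal A.$$

**Proof:** For $N\ge2$, apply the construction to the first $N$ steps of $S$, with $B=\lceil N^{1/n}\rceil$. The resulting tree has size at most $4N^{1+1/n}$. By Markov's inequality and Lemma 3, it succeeds with probability at least $10^{-4}/2$ whenever $N\ge2E(S,\mathcal A)$.

Now use Claim 1(c). In round $j$, take the largest $N\ge2$ with $4N^{1+1/n}\le2^j$, if there is one. *Q.E.D.*

## 6. Scheduling for Standard and Worst-Case Distributions

### 6.1 Non-Increasing Profiles

If $f$ is non-increasing, as for a geometric distribution, then $f(t)\le F(t)/t\le1/\rho$. Hence $P(T)\le|T|/\rho$ for every tree, and Claim 1(b) gives $\ell\ge\rho/2$. Restarts are then optimal up to a constant factor, whatever the internal structure of the process.

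### 6.2 Delayed Uniform Profiles

Let $f(t)=p/\Delta$ on $(D,D+\Delta]$ and $f(t)=0$ elsewhere. Here $D\ge2$ and $\Delta\le D$ are powers of two. Then $\rho=(D+\Delta)/p$. The set $H_L$ is the whole interval when $L\ge\max(2D,\Delta/p)$, and is empty otherwise.

A trie for this interval has $\Delta$ leaves, and the fan-outs on each path multiply to $D$. So $\Gamma_n\ge\max(\Delta,D^{1/n})$. For fixed $n$ this order is attained by splitting with fan-outs $O(D^{1/n})$ down to one block of length $O(\Delta+D^{1/n})$. Corollary 1 gives

$$\mathrm{CR}_n(f)=\Theta\big(\min\{1/p,\ D/\Delta,\ \Delta+D^{1/n}\}\big).$$

For $n=\infty$, the same argument applies with $\log_2 D$ in place of $D^{1/n}$. In particular, with unlimited memory, a process that can succeed only at one known time can be scheduled within a logarithmic factor of its optimum.

### 6.3 The Worst Case

**Theorem 4** *Consider the processes with $\ell(\mathcal A)\le\Lambda$. For fixed finite $n$, and for $n=\infty$, the best worst-case expected time as $\Lambda\to\infty$ has the order shown in Table 1, with $\Lambda$ in place of $\ell$. For finite $n$, the constants may depend on $n$.*

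**Proof:** *No knowledge.* If $L\ge16\ell$, Claim 1(a) gives a time $t\le L$ with $f(t)\ge1/L$. So $L$ independent runs of $L$ steps succeed with probability at least $1-1/e$. Claim 1(c) gives time $O(\ell^2)$ with one slot.

Conversely, choose $d$ uniformly in $[1,L]$. Let the process succeed at step $d$ if a coin of probability $1/L$, tossed at that step, is won, and never otherwise. Then $\ell\le2L$, and the average of $P(T)$ is at most $|T|/L^2$. Apply Claim 1(b).

*Known process.* The upper bound is Theorem 3. For the lower bound, let $b\ge2$ be a power of two, and put $t=L=2b^n$. For $0\le i\le n$, let $I_i$ be the block of length $b^i$ containing $t$. The lottery of $I_0,\ldots,I_{n-1}$ has optimal time at most $6n^2L$.

Since $\nu(Q)|Q|\le|T|$, Lemma 1(c) gives $P(T)\le n|T|/(bL)$. Every $n$-slot schedule therefore needs time at least $bL/(2n)=\Omega(L^{1+1/n})$. The entry for $n=\infty$ follows from the definition of $\ell$.

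*Known profile, upper bound.* Take a power of two $L\in[16\Lambda,32\Lambda)$, and let $K=|H_L|$. If $K=0$, then $g_n(L)\le2L$. Otherwise $\rho\le L/F(L)\le L^2/K$.

For finite $n$, let $b\ge2$ be the least power of two with $b^n\ge L/K$. Cut each root $I$ into blocks of length $\min(b^{n-1},|I|/2)$. Give each other internal node the fan-out $\min(b,|I|)$. This trie has depth at most $n$, so

$$\Gamma_n(H_L)\le 2K+L/b^{n-1}+(n-1)Kb=O\big(K^{1-1/n}L^{1/n}\big).$$

The binary trie gives $\Gamma_\infty(H_L)\le2K\log_2L$. The claimed bounds follow from Theorem 1(a) and the inequalities

$$\min\{L/K,\ K^{1-1/n}L^{1/n}\}\le L^{n/(2n-1)},\qquad \min\{L/K,\ K\log L\}\le\sqrt{L\log L}.$$

*Known profile, lower bound.* Let $L$ be the largest power of two with $6\kappa^2L\le\Lambda$. For a power of two $K\le L/4$, put $G=L/(2K)$. Let $f$ equal $1/L$ at the $K$ times $L/2+jG$, $1\le j\le K$, and vanish elsewhere. Then $\rho\ge L^2/(2K)$.

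In any trie for these times, divide each fan-out equally among the leaves below its node. A node $I$ has $\max(1,|I|/G)$ leaves below it. If its children have length $r<G$, each of these leaves receives $\min(|I|,G)/r$.

Along the path to any leaf there are at most $n$ shares of this kind, and their product is $G$. Their sum is therefore at least $G^{1/n}$ and at least $\log_2G$. Hence

$$g_n(L)\ge\min\Big\{\frac{L^2}{2K},\ LK\max(G^{1/n},\log_2G)\Big\}.$$

Choose $K$ within a factor of two of $L^{(n-1)/(2n-1)}$ for finite $n$, and of $\sqrt{L/\log L}$ for $n=\infty$. Theorem 1(b) gives the result. *Q.E.D.*

## 7. Conclusions

When states can be copied, a performance profile no longer determines the cost of a schedule. It still supports a nearly best possible guarantee, obtained by comparing two quantities: the cost of restarts, and the size of a smallest trie for the likely goal times. The depth of that trie is the memory used, and its fan-outs are the numbers of copies to make.

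Several questions remain open:

- closing the factor $O(n^4)$ in Corollary 1 when $n$ grows with the profile;
- charging for copies and restarts;
- finding the best profile-based guarantee when the number of independent initial states is also limited;
- using observations of solution quality made before the goal is reached.

## Appendix A. Formal Proofs

For a bounded function $V$ of a label sequence, $\|V\|$ is its $L^2$ norm. We write $\mathbb E_sV$ for the result of integrating out the labels after the $s$-th, and put $\Delta_sV=\mathbb E_sV-\mathbb E_{s-1}V$. Martingale differences are orthogonal. So if $O$ depends only on the first $a$ labels, then

$$\sum_{s>a}\|\Delta_sV\|^2\le\|V-O\|^2. \tag{4}$$

We also use Doob's inequality: a martingale $M_0,\ldots,M_k$ satisfies $\|\max_s|M_s|\|\le2\|M_k\|$.

### A.1 Three Inequalities

Let $R$ be the tree of a plan, and let $P=P(R)$. Fix a run of type $I$, and consider the path from the root to its end. For $0\le s\le\beta_I$, set the first $s$ labels of this path to $\omega_1,\ldots,\omega_s$, leaving all other labels random. Let $M^I_s(\omega)$ be the resulting success probability of $R$, minus $P$.

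By symmetry, $M^I$ does not depend on the run chosen. It has three further properties.

- It is a martingale with $M^I_0=0$.
- If $\tau\le s$, then $M^I_s=1-P$.
- If $J$ is a child of $I$, then $M^J_s=M^I_s$ for $s\le\alpha_J$.

Put $d(I,s)=\|M^I_s-M^I_{s-1}\|^2$.

**Lemma 4** $\displaystyle\sum_IW_I\sum_{\alpha_I<s\le\beta_I}d(I,s)\le P(1-P)$.

**Proof:** Let $Y$ be the indicator that $R$ succeeds. For a vertex $x$, let $Y_x$ be the conditional expectation of $Y$ given the labels on the path to $x$. For a non-root $x$ with parent $x'$, put $D_x=Y_x-Y_{x'}$.

The variable $D_x$ has mean zero given all labels except that of $x$. Of two distinct vertices, one, say $x$, is not on the path to the other, say $y$. Then $D_y$ does not involve the label of $x$, so $D_x$ and $D_y$ are orthogonal.

Moreover, $\mathbb E[(Y-P)D_x]=\|D_x\|^2$. Bessel's inequality gives $\sum_x\|D_x\|^2\le\|Y-P\|^2$, which is the claim. *Q.E.D.*

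**Lemma 5** *Assign to each vertex $u$ of a tree $T$ a bounded function $V_u\ge0$ of a label sequence, with $V_u\le V_{u'}$ whenever $u'$ is the parent of $u$. Suppose that $V_u\ge\theta\ge0$ whenever $|u|\in H$ and $\tau\le|u|$. Then*
$$\theta^2P_H(T)\le26\Big(\|V_{\rm root}\|^2+\sum_{u\ne\rm root}\|\Delta_{|u|}V_u\|^2\Big).$$

**Proof:** Let $h_u$ be $\Delta_{|u|}V_u$ evaluated on the labels of the path to $u$. Let $X_v$ be the sum of $h_u$ over the non-root vertices of the path to $v$, and put $\sigma^2=\sum_u\|h_u\|^2$.

On the labels of that path, $\mathbb E_{|u|}V_u\le h_u+\mathbb E_{|u|-1}V_{u'}$. By induction, $\mathbb E_{|v|}V_v\le\mathbb E V_{\rm root}+X_v$. Hence a success at a depth in $H$ implies

$$\theta\le\mathbb EV_{\rm root}+\max_v|X_v|. \tag{5}$$

List the non-root vertices in depth-first preorder twice, first taking children from left to right and then from right to left. In both lists, ancestors precede descendants. The partial sums of the $h_u$ along either list therefore form a martingale, whose final value has norm $\sigma$.

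Fix a non-root $v$. Take the first list up to $v$, and the second list up to the end of the subtree of $v$. Together these prefixes contain the vertices of the path to $v$ twice, and every other vertex once. Thus $X_v$ is the sum of two partial sums minus the total sum.

Doob's inequality now gives $\|\max_v|X_v|\|\le2\sigma+2\sigma+\sigma$. By (5), $\theta\sqrt{P_H(T)}\le\|V_{\rm root}\|+5\sigma$. The Cauchy–Schwarz inequality finishes the proof. *Q.E.D.*

The third inequality is a form of Hardy's inequality.

**Lemma 6** *Let the nodes $Q$ of a finite forest have positive weights $c_Q$, with each child at least twice as heavy as its parent. Let $S_Q,m_Q\ge0$ be bounded random variables with $S_Q\le m_Q+\max_{Q'}S_{Q'}$. The maximum is over the children of $Q$, and is 0 at a leaf. Then*
$$\sum_Qc_Q\|S_Q\|^2\le12\sum_Qc_Q\|m_Q\|^2.$$

**Proof:** Let $x$ and $y$ be the square roots of the sums on the left and right. Bound each maximum by $(\sum_{Q'}S_{Q'}^2)^{1/2}$. The triangle inequality gives $x\le y+x/\sqrt2$. So $x\le(2+\sqrt2)y$. *Q.E.D.*

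### A.2 Proof of Theorem 2

We may assume that $H\neq\emptyset$ and $P=P(R)<1$. For $t\in H$, let $I(t)$ be the parent of the leaf $\{t\}$, and write $M^t=M^{I(t)}$. By (2), $W_{I(t)}=L$.

Call $Q=(a,a+h]\subseteq(0,L]$ *dyadic* if $h$ is a power of two dividing $a$. Extend the notation by $\alpha(Q)=\max(0,a-h)$. If $Q$ meets $H$, define

$$O_Q=M^t_{\alpha(Q)}\ \ (t\in Q\cap H),\qquad S_Q=\max_{t\in Q\cap H}|M^t_t-O_Q|,\qquad V_Q=\max\Big(0,\max_{t\in Q\cap H}M^t_t\Big).$$

If $Q$ misses $H$, all three are 0.

*Step 1: $O_Q$ does not depend on $t$.* This is clear if $|Q|=1$. If $a=0$, then $\alpha$ and $O$ vanish for $Q$ and for both its halves.

In the remaining case $Q$ is a block with $|Q|>1$. Let $I(Q)$ be the smallest trie node containing it. Take $t\in Q\cap H$, and let $Q'$ be the half of $Q$ containing $t$. By minimality, the child $J$ of $I(Q)$ containing $t$ lies inside $Q'$. Either $J$ is a leaf, and then $I(t)=I(Q)$, or $J$ is a type with $\alpha(J)\ge\alpha(Q')$. In both cases,

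$$M^t_s=M^{I(Q)}_s\quad\text{for all }s\le\alpha(Q').$$

Thus $O_Q$ is well defined. Moreover, $O_{Q'}-O_Q$ is the increment of $M^{I(Q)}$ over $(\alpha(Q),\alpha(Q')]$. This interval lies in $Q^-$, which lies in the range of $I(Q)$.

*Step 2: the variables $S_Q$ are small.* For $|Q|>1$, let $m_Q$ be the maximum of $|O_{Q'}-O_Q|$ over the halves $Q'$ meeting $H$, or 0 if there are none. For $|Q|=1$, let $m_Q=S_Q$. Then $S_Q\le m_Q+\max_{Q'}S_{Q'}$.

By Step 1, the only nonzero $m_Q$ satisfy

$$\|m_Q\|^2\le2\sum_{s\in Q^-}d(I(Q),s)\quad\text{for blocks }Q\text{ meeting }H\text{ with }|Q|>1,$$

$$\|m_{\{t\}}\|^2=d(I(t),t-1)+d(I(t),t)\quad\text{for }t\in H.$$

Give $Q$ the weight $L/|Q|$. Fix $I$ and $s$, and collect the coefficient of $d(I,s)$ in the weighted sum of these bounds.

At most one block of each length has $s\in Q^-$. If $I(Q)=I$, then $|Q|\ge2|I|/b_I$. The blocks with $|Q|>1$ therefore contribute a geometric series with sum at most $2Lb_I/|I|=2W_I$. At most two singletons contribute, each with weight $L=W_I$. The coefficient is thus at most $4W_I$.

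Lemmas 4 and 6 give

$$\Sigma:=\sum_Q\frac{L}{|Q|}\|S_Q\|^2\le48\,P(1-P). \tag{6}$$

*Step 3: comparison with $T$.* The depth of $T$ is at most $L$. We give each vertex $u$ a *window* of depths. The window of the root is $(0,L]$, and the window of a leaf at depth $s$ is $\{s\}$.

For any other vertex, let $s=|u|$, and let $e>s$ be the greatest depth in its subtree. Let $h$ be the least power of two for which $[s,e]$ meets at most two dyadic intervals of length $h$. By minimality it meets exactly two, say $Q\ni s$ and its right neighbor $\tilde Q$. Minimality also gives $e-s+1\ge h/2$. The window of $u$ is $Q\cup\tilde Q$.

The window of a non-root vertex contains its depth and is contained in the window of its parent. Let $V_u$ be the maximum of 0 and the variables $M^t_t$ with $t\in H$ in the window. These functions satisfy the hypotheses of Lemma 5 with $\theta=1-P$.

Fix a window $Q\cup\tilde Q$ with $Q=(a,a+h]$. Its function is $V=\max(V_Q,V_{\tilde Q})$. The variable $O=\max(0,O_Q,O_{\tilde Q})$ depends only on the first $a$ labels, and $|V-O|\le\max(S_Q,S_{\tilde Q})$. By (4),

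$$\sum_{s\in Q}\|\Delta_sV\|^2\le\|S_Q\|^2+\|S_{\tilde Q}\|^2.$$

The vertices of one depth that have this window have disjoint subtrees, each with at least $h/2$ vertices. So there are at most $2L/h$ of them. Summing over windows, the internal non-root vertices contribute at most $4\Sigma$ to the bracket in Lemma 5.

There are at most $L$ leaves at depth $s$, and by (4) each contributes at most $\|S_{\{s\}}\|^2$. The leaves thus contribute at most $\Sigma$. The root contributes at most $\|S_{(0,L]}\|^2\le\Sigma$.

Lemma 5 and (6) give

$$(1-P)^2P_H(T)\le26\cdot6\cdot48\;P(1-P).$$

Hence $(1-P)P_H(T)\le7488P$, and so $P_H(T)\le7489P$. *Q.E.D.*

### A.3 Proof of Lemma 1

(a) A repeated block gives a coin that is always won. We may therefore assume that the blocks are distinct, so that the coins are tossed at distinct steps.

Make one run of $\alpha(I_{m-1})$ steps, and fork from its end $L/|I_{m-1}|$ runs of stage $m-1$. A run of stage $i$ covers $(\alpha(I_i),t]$. If $i>0$, it forks $|I_i|/|I_{i-1}|$ runs of stage $i-1$ at depth $\alpha(I_{i-1})$. Stage $i$ has $L/|I_i|$ runs of length at most $2|I_i|$. The tree therefore has size at most $(2m+1)L$.

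Each run tosses the coin of its stage at its first step. The runs that have won all coins up to their own form a branching process, with binomial offspring of mean 1 and variance at most 1. Its $m$-th generation has mean 1 and second moment at most $m+1$. It is therefore nonempty with probability at least $1/(m+1)$.

Repeating the tree takes expected time at most $(m+1)(2m+1)L\le6m^2L$.

(b) Call a vertex an *$i$-node* if it has depth $\alpha(I_i)+1$ and has a descendant at depth $t$. Its subtree meets every depth of $I_i^-$, so there are at most $\nu(I_i)$ such nodes. Coins $m-1,\ldots,i$ are all won on the path to a given $i$-node with probability $|I_i|/L$. Take $i=m-1$ and use the union bound.

(c) We use a version of the register-counting argument of Ershov (1958). Every non-root vertex is *0-branching*. A non-root vertex is *$(i+1)$-branching* if it has two $i$-branching descendants, neither of which is an ancestor of the other.

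We claim that no vertex is $m$-branching. Otherwise, unfolding the definition gives $2^m$ pairwise incomparable vertices arranged in a binary hierarchy. Let $v$ be the first of them to be generated. Among the others there are $v_1,\ldots,v_m$ whose paths leave the path to $v$ at $m$ distinct non-root vertices.

Consider the moment just after $v$ is generated, and let $z_i$ be the deepest existing ancestor of $v_i$. The vertices $v,z_1,\ldots,z_m$ are distinct, and none is the root. Each $z_i$ has a child still to be generated. A non-root vertex that is in no slot can never be recovered, so all $m+1$ vertices are in slots. This contradiction proves the claim.

Call an $i$-node *thick* if it is $i$-branching. Every 0-node is thick, and no $m$-node is. So every path to depth $t$ passes, for some $1\le i\le m$, through an $i$-node that is not thick and an $(i-1)$-node that is thick.

The subtree of an $i$-node that is not thick contains at most one thick $(i-1)$-node. For each $i$, at most $\nu(I_i)$ thick $(i-1)$-nodes arise in this way. A success requires that coins $m-1,\ldots,i-1$ be won on the path to one of them. The union bound gives (c). *Q.E.D.*

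### A.4 Proof of Lemma 2

We first prove a packing inequality. If the blocks $Q$ of a family have pairwise disjoint subsets $E_Q\subseteq Q$, then

$$\sum_Q|E_Q|\,\nu(Q)\le2|T|. \tag{7}$$

For an integer $y\ge1$, let $U_y=\{s\ge1:w_s(T)\ge y\}$. If $\nu(Q)\ge y$, then $Q^-$ lies in a maximal interval of $U_y$. The block $Q$ then lies in the interval with the same left end and twice the length. Hence $\sum_{\nu(Q)\ge y}|E_Q|\le2|U_y|$. Summing over $y$ gives (7).

*Finite $n$.* For blocks $I$ meeting $H$, define $\psi_1(I)=|I|$ and

$$\psi_i(I)=\max_{r\le|I|}\min\Big\{\frac{|I|}{r},\ \sum_J\psi_{i-1}(J)\Big\}\qquad(i\ge2). \tag{8}$$

As in (1), $r$ is a power of two and $J$ ranges over the sub-blocks of length $r$ meeting $H$. Here $r=|I|$ is allowed, so all the values are at least 1.

We claim that $\varphi_i(I)\le(2i-1)\psi_i(I)$. This is clear for $i=1$. For $i\ge2$, denote the sum in (8) by $q(r)$. Take the least $r$ with $q(r)\ge|I|/r$; the value $r=|I|$ qualifies. Then $\psi_i(I)\ge|I|/r$.

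If $r=1$, then $\varphi_i(I)\le|I|\le\psi_i(I)$. Otherwise minimality gives $\psi_i(I)\ge q(r/2)$. Using $r/2$ in (1) and the induction hypothesis,

$$\varphi_i(I)\le\frac{2|I|}{r}+(2i-3)\,q(r/2)\le(2i-1)\,\psi_i(I).$$

This proves the claim. Let $\Psi$ be the sum of $\psi_n$ over the maximal blocks meeting $H$. It follows that $\Psi\ge\Gamma_n(H)/(2n)$.

Now draw a chain of blocks.

1. Choose a maximal block $I_n$ meeting $H$ with probability proportional to $\psi_n$.
2. Given $I_i=I$ with $i\ge2$, take a fixed maximizer $r_i(I)$ in (8). Choose $I_{i-1}$ among the corresponding blocks $J$ with probability proportional to $\psi_{i-1}$.
3. Given $I_1$, let $I_0$ be any singleton of $I_1\cap H$, and put $r_1=1$.

By downward induction on $i\ge1$, the possible values of $I_i$ are pairwise disjoint, and

$$\Pr(I_i=I)\le\frac{\psi_i(I)}{\Psi}\le\frac{|I|}{r_i(I)\,\Psi}.$$

Since $|I_{i-1}|=r_i(I_i)$, inequality (7) gives $\mathbb E[\nu(I_i)\,|I_{i-1}|]\le2|T|/\Psi$. By Lemma 1(c), the lottery of $I_0,\ldots,I_{n-1}$ has average success probability at most

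$$\frac{2n|T|}{L\Psi}\le\frac{4n^2|T|}{L\,\Gamma_n(H)}.$$

*Unlimited memory.* Take the trie with all fan-outs equal to 2. Let $\mathcal U$ consist of its leaves and its nodes with exactly one child. There are fewer nodes with two children than leaves, so $\Gamma_\infty(H)\le2|\mathcal U|$.

For a leaf $Q$, put $E_Q=Q$. For any other $Q\in\mathcal U$, let $E_Q$ be the half of $Q$ that misses $H$. These sets are pairwise disjoint, and $|E_Q|\ge|Q|/2$.

Choose $I_1$ uniformly from $\mathcal U$, and let $I_0$ be any singleton of $I_1\cap H$. By Lemma 1(b) and (7), the average success probability is at most

$$\frac{1}{L|\mathcal U|}\sum_{Q\in\mathcal U}\nu(Q)|Q|\le\frac{4|T|}{L|\mathcal U|}\le\frac{8|T|}{L\,\Gamma_\infty(H)}.$$

*Q.E.D.*

### A.5 Proof of Lemma 3

Assume $P=P(R)<1$. For each depth $t\ge1$ occurring in $T$, let $I(t)$ be the type of highest level containing $t$. For a type $I$, define

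$$O_I=M^I_{\alpha_I},\qquad m_I=\max_{\alpha_I\le s\le\beta_I}|M^I_s-O_I|,$$

$$S_I=\max_{t\in I}\big|M^{I(t)}_t-O_I\big|,\qquad V_I=\max\Big(0,\max_{t\in I}M^{I(t)}_t\Big).$$

For a child $J$ of $I$ we have $O_J=M^I_{\alpha_J}$. Hence $S_I\le m_I+\max_JS_J$. Doob's inequality gives $\|m_I\|^2\le4\sum_{s\in I}d(I,s)$. By Lemmas 4 and 6,

$$\Sigma:=\sum_IW_I\|S_I\|^2\le48\,P(1-P).$$

Let $u$ be a non-root vertex of $T$ at depth $s$, and let $e$ be the greatest depth in its subtree. Assign to $u$ the type $I$ of highest level containing $[s,e]$, and put $V_u=V_I$. Assign the unique type of level 1 to the root. The hypotheses of Lemma 5 hold with $\theta=1-P$ and with $H$ the set of all positive depths.

Suppose that $u$ is assigned a type $I$ of level $k$. Then $[s,e]$ contains a depth of width at most $B^k$. For $k<n$, this holds because $[s,e]$ lies in no child of $I$. For $k=n$, it holds because $|T|\le B^n$.

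So the subtree of $u$ meets the first depth $s'\ge s$ with $w_{s'}(T)\le B^k$. This depth does not depend on $u$. Hence at most $B^k=W_I$ vertices of depth $s$ are assigned the type $I$.

By (4), applied with $O=\max(0,O_I)$, we have $\sum_{s\in I}\|\Delta_sV_I\|^2\le\|S_I\|^2$. The non-root vertices therefore contribute at most $\Sigma$ to the bracket in Lemma 5, and so does the root. Thus

$$(1-P)^2P(T)\le26\cdot2\cdot48\;P(1-P),$$

which gives $P(T)\le2497P$. *Q.E.D.*
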